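# Concentration of discrepancy-based approximate Bayesian computation at small thresholds via local Rademacher complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary-free approximate Bayesian computation (ABC) keeps a parameter value when the synthetic and observed empirical distributions are closer than a threshold. Legramanti, Durante and Alquier proved that the resulting posterior concentrates, without regularity conditions on the model, if the threshold dominates both $n^{-1/2}$ and the Rademacher complexity of the discrepancy. They left smaller thresholds open. We prove a finite-sample bound that contains their theorem and reaches this regime. It compares the threshold with a *local* Rademacher complexity, at the price of an entropy term in the radius. For discrepancies with entropy exponent $1<\alpha<2$, and for maximum mean discrepancies (MMD) with any exponent $0<\alpha<2$, well-specified models have concentration rate
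$$\varepsilon_n+(\log n/n)^{1/2}+(n\varepsilon_n^\alpha)^{-1/(2-\alpha)}$$
at threshold $\varepsilon_n$. A matching lower bound shows that the last term is unavoidable at every $\varepsilon_n=o(n^{-1/2})$. The critical threshold for these classes is therefore $n^{-1/\alpha}$. For the Kolmogorov–Smirnov distance, $n\varepsilon_n\to\infty$ suffices.

*Keywords:* ABC, integral probability semimetrics, local Rademacher complexity, metric entropy, MMD.

## 1. Introduction

When a model can be simulated but its likelihood cannot be evaluated, ABC approximates the posterior by comparing synthetic and observed samples. Many implementations make this comparison through a discrepancy between empirical distributions, such as MMD (Park et al., 2016), the Wasserstein distance (Bernton et al., 2019) or the energy statistic (Nguyen et al., 2020). The threshold is usually taken as small as the computing budget allows. It is therefore important to know how far it can be lowered without losing concentration.

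The reference result for integral probability semimetrics (IPS) is Theorem 3.3 of Legramanti, Durante and Alquier (2025). Suppose that the functions defining the IPS are bounded by one and have worst-case Rademacher complexity $\mathfrak R_n$. Let $\varepsilon^*$ be the distance from the truth to the model, and let $L$ be the exponent in the prior mass condition. For thresholds $\varepsilon^*+\bar\varepsilon_n$ with $\bar\varepsilon_n\to0$ and
$$n\bar\varepsilon_n^2\to\infty,\qquad \bar\varepsilon_n/\mathfrak R_n\to\infty,\tag{1}$$
they show that the posterior puts mass $O(1/n)$ beyond distance
$$\varepsilon^*+4\bar\varepsilon_n/3+2\mathfrak R_n+\{(2/n)\log(n/\bar\varepsilon_n^L)\}^{1/2}\tag{2}$$
from the truth. They single out $\bar\varepsilon_n<n^{-1/2}$ as a regime lacking explicit results. Condition (1) is essential to their proof, because it makes good parameters pass the acceptance test with high probability. Below the sampling noise, even the true parameter is almost always rejected.

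Other treatments of small thresholds need more structure. Frazier et al. (2018) and Li and Fearnhead (2018) use finitely many asymptotically normal summaries, and Frazier (2020) studies minimum-distance ABC in regular models. Bernton et al. (2019) let the threshold vanish with $n$ fixed. The contraction theorem of Nguyen (2026) takes a lower bound on local acceptance probabilities as a hypothesis, and is applied at thresholds of the order of the contraction rate.

We derive such a lower bound from the discrepancy alone. Theorem 3.1 replaces $\mathfrak R_n$ in (1) by the Rademacher complexity of the functions with standard deviation at most $r$, for any $r\in(0,1]$. The choice $r=1$ recovers (2). Smaller values admit thresholds polynomially below $n^{-1/2}$, and far smaller ones for Gaussian kernels. They also require a stronger prior mass condition, and a simple example shows that some strengthening is necessary. Theorem 4.2 proves that the resulting loss in the radius has the right order.

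The proof partitions the possible samples into few cells of small diameter, and then asks the synthetic sample to fall in the cell of the data. For Gaussian measures, the link between entropy and small-ball probabilities is due to Kuelbs and Li (1993) and Li and Linde (1999). Dereich and Lifshits (2005) relate randomly centered balls to quantization. Our version, for empirical measures, uses the entropy duality of Artstein, Milman and Szarek (2004) and needs no normal approximation. The final comparison of numerator and denominator follows Schwartz (1965).

Section 2 constructs the partition, Section 3 gives the concentration results, and Section 4 treats MMD. Proofs are in the Appendix.

## 2. Integral probability semimetrics and local Rademacher complexity

Let $\mathcal Y$ be a Polish space, let $\{\mu_\theta:\theta\in\Theta\}$ be a model on it, and let $\pi$ be a prior. Write $\mu f=\int f\,d\mu$, and $\hat\mu_x$ for the empirical distribution of $x\in\mathcal Y^n$. A class $\mathfrak F$ of measurable functions defines the IPS
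$$\mathcal D(\mu,\nu)=\sup_{f\in\mathfrak F}|\mu f-\nu f|.$$
Given data $y$ and a threshold $\varepsilon$, the ABC posterior is
$$\pi_n^{(\varepsilon)}(d\theta)=p_n(\theta)\pi(d\theta)/p_n,\qquad p_n(\theta)=\mu_\theta^n\{z:\mathcal D(\hat\mu_z,\hat\mu_y)\le\varepsilon\},$$
where $p_n=\int p_n(\theta)\pi(d\theta)$ is the acceptance probability.

Throughout, $\mathfrak F$ is uniformly bounded, and we rescale it so that the bound is one. We also take $\mathfrak F$ to be **convex and symmetric**. Passing to the absolutely convex hull changes neither $\mathcal D$ nor
$$\mathfrak R_n=\sup_\mu\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|,$$
where $x\sim\mu^n$ and the $\epsilon_i$ are independent random signs. For measurability, we assume that every $f\in\mathfrak F$ is a pointwise limit of a sequence from a fixed countable subclass, and that reproducing kernel Hilbert spaces are separable.

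**Definition 2.1 (Local complexity and entropy).** Let $\sigma_\mu(f)$ be the standard deviation of $f$ under $\mu$, and set
$$\mathfrak R_{\mu,n}(r)=\mathbb E\sup_{f\in\mathfrak F:\ \sigma_\mu(f)\le r}\Big|\frac1n\sum_{i=1}^n\epsilon_i\{f(x_i)-\mu f\}\Big|.$$
Let $\mathcal H_\mu(r)$ be the logarithm of the least number of closed $L^2(\mu)$-balls of radius $r$ that cover $\mathfrak F$. The suprema over all $\mu$ are denoted by $\mathfrak R_n(r)$ and $\mathcal H(r)$.

Local complexities go back to Bartlett, Bousquet and Mendelson (2005), among others. Legramanti et al. (2025) suggest them for a different purpose, the study of unbounded spaces. We will use the elementary facts
$$\mathcal H(1)=0,\qquad \mathfrak R_n(1)\le2\mathfrak R_n,\qquad \mathfrak R_n(2r)\le2\mathfrak R_n(r),$$
together with the following result. Here $N(A,B)$ is the least number of translates of $B$ that cover $A$.

**Lemma 2.2 (Artstein, Milman and Szarek, 2004).** *There are absolute constants $a_0,b_0>0$ such that, for every symmetric convex body $K$ in a finite-dimensional Euclidean space with unit ball $B$,*
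$$\log N(B,a_0K^\circ)\le b_0\log N(K,B),\qquad K^\circ=\{h:\sup\nolimits_{f\in K}\langle h,f\rangle\le1\}.$$

**Proposition 2.3.** *There is an absolute constant $C_1$ with the following property. For all $\mu$, $n$ and $r,\eta>0$ with $\mathcal H_\mu(r)<\infty$, there is a measurable partition $A_0,A_1,\dots,A_N$ of $\mathcal Y^n$ such that*
$$\log N\le C_1\mathcal H_\mu(r),\qquad \mu^n(A_0)\le C_1\mathfrak R_{\mu,n}(r)/\eta,$$
*and $\mathcal D(\hat\mu_x,\hat\mu_{x'})\le\eta$ whenever $x,x'\in A_k$ for some $k\ge1$.*

Thus $O(\mathcal H_\mu(r))$ bits describe a typical empirical distribution to precision of order $\mathfrak R_{\mu,n}(r)$. This can be much finer than its distance from $\mu$.

## 3. Asymptotic properties of ABC posteriors with small thresholds

Each result uses some of the assumptions below. The first four are those of Legramanti et al. (2025). We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\varepsilon^*=\inf_\theta\mathcal D(\mu_\theta,\mu^*)$.

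- **(I)** The data are i.i.d. from $\mu^*$.
- **(II)** $\pi\{\mathcal D(\mu_\theta,\mu^*)\le\varepsilon^*+u\}\ge c_\pi u^L$ for all small $u>0$.
- **(III)** $\|f\|_\infty\le1$ for all $f\in\mathfrak F$.
- **(IV)** $\mathfrak R_n\to0$.
- **(V)** $\pi\{\mathrm{TV}(\mu_\theta,\mu^*)\le u\}\ge c_\pi u^L$ for $0<u\le1$.
- **(VI)** For some $0<\alpha<2$ and $K<\infty$,
$$\mathcal H(r)\le Kr^{-\alpha}\quad(0<r\le1),\qquad \mathfrak R_n(r)\le Kr^{1-\alpha/2}n^{-1/2}\quad(n^{-1/\alpha}\le r\le1).$$

### 3.1 A finite-sample concentration bound

**Theorem 3.1.** *Assume (I) and (III). Fix $0<\eta\le\varepsilon$, $\kappa\ge0$, $\lambda>0$, $M\ge1$ and $r\in(0,1]$ with $\mathcal H(r)<\infty$. Let $U\subseteq\Theta$ have positive prior mass. Suppose that for each $\theta\in U$ there is a probability measure $\nu$ with*
$$\mathcal D(\nu,\mu^*)\le\varepsilon-\eta,\qquad \mathrm{TV}(\nu,\mu^*)\le r^2,\qquad \mathrm{KL}(\nu\,\|\,\mu_\theta)\le\kappa^2.\tag{3}$$
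*Then, for an absolute constant $C_0$, with probability at least*
$$1-C_0\mathfrak R_n(r)/\eta-2(n\kappa^2+1)/\lambda,$$
*we have $p_n\ge\frac12\pi(U)\exp\{-C_0\mathcal H(r)-\lambda\}$ and*
$$\pi_n^{(\varepsilon)}\Big\{\mathcal D(\mu_\theta,\mu^*)>\varepsilon+\mathcal D(\hat\mu_y,\mu^*)+\Big[\frac2n\Big(C_0\mathcal H(r)+\lambda+\log\frac{2M}{\pi(U)}\Big)\Big]^{1/2}\Big\}\le\frac1M.\tag{4}$$
*If (3) holds with $\nu=\mu^*$ throughout $U$, then $\mathfrak R_n(r)$ and $\mathcal H(r)$ may be replaced everywhere by $\mathfrak R_{\mu^*,n}(r)$ and $\mathcal H_{\mu^*}(r)$.*

By symmetrization, the term $\mathcal D(\hat\mu_y,\mu^*)$ has expectation at most $2\min\{\mathfrak R_n,\mathfrak R_n(1)\}$.

To recover the earlier theorem, assume (I)–(IV) and (1). Take $r=1$, $\nu=\mu_\theta$, $\kappa=0$, $\eta=2\bar\varepsilon_n/3$ and
$$U=\{\mathcal D(\mu_\theta,\mu^*)\le\varepsilon^*+\bar\varepsilon_n/3\},\qquad \lambda=n^{1/2}\bar\varepsilon_n,\qquad M=c_\pi n/(2\cdot3^L).$$
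The total variation constraint is vacuous and the entropy vanishes. The radius in (4) is at most
$$\varepsilon^*+\{1+o_P(1)\}\bar\varepsilon_n+\{(2/n)\log(n/\bar\varepsilon_n^L)\}^{1/2}.$$
This gives (2), with the same bound $2\cdot3^L/(c_\pi n)$ on the posterior mass.

### 3.2 Concentration below the sampling noise

We say that the posterior *concentrates within radius $\rho_n$* if, with probability tending to one, it is well defined and gives mass at most $1/n$ to $\{\mathcal D(\mu_\theta,\mu^*)>\rho_n\}$.

**Theorem 3.2.** *Assume (I), (III), (V) and (VI). Let $n\varepsilon_n^\alpha\to\infty$, and put*
$$\tau_n=(n\varepsilon_n^\alpha)^{-1/(2-\alpha)}.$$
*For every $M_n\to\infty$, the posterior with threshold $\varepsilon_n$ concentrates within radius*
$$\varepsilon_n+C(\log n/n)^{1/2}+M_n\tau_n.$$
*The constant $C$ and the convergence are uniform over all models, priors and $\mu^*$ with given $K,\alpha,c_\pi,L$.*

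Apart from the prior mass near $\mu^*$, nothing is required of the model. It need not be dominated, continuous or identifiable.

In misspecified models, the lower restriction on $\bar\varepsilon_n$ can be removed altogether if reweighting a near-optimal model can bring it closer to the truth.

**Corollary 3.3.** *Assume (I)–(IV). Suppose there are $u_0,\gamma,B>0$ such that each $\theta$ with $\mathcal D(\mu_\theta,\mu^*)\le\varepsilon^*+u_0$ admits a probability measure $\nu_\theta$ with*
$$\chi^2(\nu_\theta\,\|\,\mu_\theta)\le B,\qquad \mathcal D(\nu_\theta,\mu^*)\le\varepsilon^*-\gamma.$$
*Then, for all $\bar\varepsilon_n\ge0$ and $M_n\to\infty$, the posterior with threshold $\varepsilon^*+\bar\varepsilon_n$ concentrates within radius*
$$\varepsilon^*+\bar\varepsilon_n+M_n\mathfrak R_n+C(\log n/n)^{1/2}.$$

The hypothesis holds, for instance, if $\varepsilon^*>0$ and $\chi^2(\mu^*\|\mu_\theta)$ is bounded over the near-optimal parameters.

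### 3.3 Checking the assumptions

Assumption (V) holds in a well-specified parametric model if $\theta\mapsto\mu_\theta$ is Hölder in total variation at an interior true value, and the prior density is bounded below near that value.

It cannot be replaced by (II). Compare samples in $[-1,1]$ through their means, let $\mu^*$ be uniform, and put equal prior weights on $\delta_0$ and on the density $(2+x)/4$. Then (II) holds with $\varepsilon^*=0$. If $0<\varepsilon_n=o(n^{-1/2})$, however, $\delta_0$ is rejected with probability tending to one. The posterior then sits at distance $1/6$ from $\mu^*$.

Assumption (VI) concerns only the discrepancy, and its second half often follows from the first.

**Proposition 3.4.** *Suppose that $\mathcal H(r)\le Kr^{-\alpha}$ for $0<r\le1$. Then (VI) holds, with a constant depending only on $K$ and $\alpha$, in each of the following cases.*

*(a) $1<\alpha<2$.*

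*(b) $\mathcal D$ is an MMD and $0<\alpha<2$. Here the bound on $\mathfrak R_n(r)$ holds for all $0<r\le1$.*

*(c) $\mathcal D$ is the Kolmogorov–Smirnov distance and $\alpha=1$.*

**Example 3.5 (Vapnik–Chervonenkis classes).** Let $\mathcal D$ be the supremum distance over a class of sets of VC dimension $v$. The absolutely convex hull has entropy exponent $\alpha=2v/(v+1)$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.6.9). For $v\ge2$, Theorem 3.2 applies when $\varepsilon_n\gg n^{-1/2-1/(2v)}$. The same exponent occurs in combinatorial discrepancy (Matoušek, 1995).

**Example 3.6 (Kolmogorov–Smirnov distance).** Here $v=\alpha=1$. Theorem 3.2 applies whenever $n\varepsilon_n\to\infty$, with $\tau_n=1/(n\varepsilon_n)$. The scale $1/n$ cannot be lowered, since for continuous data the posterior is almost surely undefined when $\varepsilon_n<1/n$.

**Example 3.7 (Laplace kernel).** On a cube in $\mathbb R^d$, the reproducing kernel Hilbert space is a Sobolev space of order $(d+1)/2$. Its unit ball has sup-norm entropy exponent $2d/(d+1)$ (Edmunds and Triebel, 1996). Thresholds $\varepsilon_n\gg n^{-1/2-1/(2d)}$ are therefore allowed.

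## 4. Asymptotic properties of MMD-ABC with small thresholds

For MMD, $\mathfrak F$ is the unit ball of a reproducing kernel Hilbert space with $k(x,x)\le1$.

**Corollary 4.1.** *Let $\mathcal D$ be an MMD and assume (I).*

*(a) Assume (V) and $\mathcal H(r)\le K\log^q(e/r)$ for some $q\ge1$ and all $0<r\le1$. For every sequence $\varepsilon_n\in(0,1]$, the posterior concentrates within radius*
$$\varepsilon_n+C[\{\log n+\log^q(e/\varepsilon_n)\}/n]^{1/2}.$$

*(b) Assume instead that $\pi\{\mathrm{KL}(\mu^*\|\mu_\theta)\le u^2\}\ge c_\pi u^L$ for small $u$. There is a sequence $a_n=o(n^{-1/2})$, depending on the kernel and on $\mu^*$, such that all thresholds $\varepsilon_n\ge a_n$ give concentration within radius $\varepsilon_n+C(\log n/n)^{1/2}$.*

Part (a) covers finitely many bounded summaries with $q=1$. It covers the Gaussian kernel on a cube in $\mathbb R^d$ with $q=d+1$ (Kühn, 2011). In both cases, every threshold $n^{-s}$ with $s\ge1/2$ gives the parametric rate up to logarithms. Part (b) needs no entropy assumption.

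Under polynomial entropy, the term $\tau_n$ cannot be improved.

**Theorem 4.2.** *For each $0<\alpha<2$ there are an MMD satisfying (III) and (VI), a law $\mu^*$ and a constant $c>0$ with the following property. For every sequence $0<\varepsilon_n=o(n^{-1/2})$, there are two-point models, each giving prior mass $1/2$ to $\mu^*$, such that for all large $n$,*
$$\pi_n^{(\varepsilon_n)}\{\mathcal D(\mu_\theta,\mu^*)<c\min(\tau_n,1)\}\le\exp(-cn\tau_n^2)\longrightarrow0$$
*with probability at least $2/3$. If $n\varepsilon_n^\alpha$ is bounded, the posterior is inconsistent in a countable model that does not depend on $n$, and whose prior gives mass $1/2$ to $\mu^*$.*

The failure arises because a wrong parameter with less variable samples can be accepted exponentially more often than the truth.

## 5. Discussion

Theorems 3.2 and 4.2 describe what happens when the threshold falls below the sampling noise. The worst-case radius deteriorates at the rate $\tau_n$, and consistency can be lost at $n^{-1/\alpha}$.

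The gain over (2) lies in the range of thresholds covered. We do not improve the rate at the best threshold. The lower bound shows optimality among discrepancies with a given entropy exponent, so a particular discrepancy may behave better. We do not know, for example, whether $1/(n\varepsilon_n)$ is sharp for the Kolmogorov–Smirnov distance.

## Appendix: Proofs

Constants $c,C$ may change between occurrences and never depend on $n$. We use the standard symmetrization, contraction and Dudley inequalities without further comment.

### Proof of Proposition 2.3

Put $a=2+2a_0$ and $w=\eta/(2a)$. Define
$$G=\Big\{x:\sup_{f\in\mathfrak F:\ \sigma_\mu(f)\le r}|(\hat\mu_x-\mu)f|\le w\Big\},\qquad A_0=G^c.$$
Markov's inequality gives $\mu^n(A_0)\le2\mathfrak R_{\mu,n}(r)/w$. If $\sigma_\mu(f)>r$, then $rf/\sigma_\mu(f)\in\mathfrak F$. Hence
$$|(\hat\mu_x-\mu)f|\le w+(w/r)\|f\|_{L^2(\mu)}\qquad(x\in G,\ f\in\mathfrak F).\tag{5}$$

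Suppose $x^1,\dots,x^N\in G$, with $N\ge2$, have empirical distributions at pairwise distances greater than $aw$. For each pair, choose a function in $\mathfrak F$ witnessing this. Let $K\subseteq\mathfrak F$ be the absolutely convex hull of these finitely many functions. Let $E$ be the span of its image in $L^2(\mu)$, with unit ball $B$. The finite-dimensional minimax theorem and (5) give, for each $j$,
$$\min_{h\in B}\max_{f\in K}\Big\{(\hat\mu_{x^j}-\mu)f-\frac wr\langle h,f\rangle\Big\}=\max_{f\in K}\Big\{(\hat\mu_{x^j}-\mu)f-\frac wr\|f\|_{L^2(\mu)}\Big\}\le w.$$
Let $h_j$ be a minimizer. By symmetry of $K$,
$$|(\hat\mu_{x^j}-\mu)f-(w/r)\langle h_j,f\rangle|\le w\qquad(f\in K).$$
Consequently
$$\max_{f\in K}|\langle h_j-h_k,f\rangle|>(a-2)r=2a_0r\qquad(j\ne k).$$

In particular $E\ne\{0\}$, and the image of $K$ is a symmetric convex body in $E$, again denoted by $K$. Each translate of $a_0rK^\circ$ contains at most one $h_j$. Lemma 2.2, applied to $K/r$, yields
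$$\log N\le b_0\log N(K,rB)\le b_0\mathcal H_\mu(r).$$
The last step projects the centers of a cover of $\mathfrak F$ onto $E$.

Now take a maximal separated family. The closed balls of radius $aw$ around its members cover $G$ and have diameter at most $\eta$. Intersect them with $G$ and make them disjoint. ∎

### Proof of Theorem 3.1

*Step 1: coupling.* Fix $\theta\in U$ and $\nu$ as in (3). Construct i.i.d. pairs $(y_i,y_i')$ with marginals $\mu^*,\nu$ and $\mathbb P(y_i\ne y_i')\le r^2$. Fix $x_0\in\mathcal Y$, and replace both members of every agreeing pair by $x_0$. Call the resulting samples $\tilde y,\tilde y'$, and their marginal laws $\tilde\mu,\tilde\nu$. Then
$$\hat\mu_{y'}-\hat\mu_y=\hat\mu_{\tilde y'}-\hat\mu_{\tilde y},\qquad \nu-\mu^*=\tilde\nu-\tilde\mu.$$
It follows that
$$\mathcal D(\hat\mu_{y'},\hat\mu_y)\le\varepsilon-\eta+\mathcal D(\hat\mu_{\tilde y},\tilde\mu)+\mathcal D(\hat\mu_{\tilde y'},\tilde\nu).$$
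Both $\tilde\mu$ and $\tilde\nu$ give mass at least $1-r^2$ to $x_0$. Under either law, every $f\in\mathfrak F$ has standard deviation at most $2r$. Each of the last two terms therefore has expectation at most $2\mathfrak R_n(2r)\le4\mathfrak R_n(r)$. Thus
$$\mathbb P\{\mathcal D(\hat\mu_{y'},\hat\mu_y)>\varepsilon-\eta/2\}\le16\mathfrak R_n(r)/\eta.\tag{6}$$

*Step 2: the denominator.* Apply Proposition 2.3 to $\nu$ with diameter $\eta/2$. Call a cell $A_k$, $k\ge1$, light if $\mu_\theta^n(A_k)<e^{-\lambda}/N$. The union $A$ of the light cells has $\mu_\theta^n(A)\le e^{-\lambda}$. The variational inequality for relative entropy gives
$$\lambda\nu^n(A)\le n\kappa^2+\log\int e^{\lambda\mathbf 1_A}\,d\mu_\theta^n\le n\kappa^2+\log2.$$

Suppose that $y'\notin A_0\cup A$ and that the event in (6) fails. Then every $z$ in the cell of $y'$ is accepted. Hence
$$\mathbb P\{p_n(\theta)<e^{-\lambda-C_1\mathcal H(r)}\}\le\delta:=(16+2C_1)\frac{\mathfrak R_n(r)}{\eta}+\frac{n\kappa^2+1}{\lambda}.$$
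This inequality involves only $\theta$ and $y$, so $\nu$ need not be chosen measurably in $\theta$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\delta$, the exceptional $\theta$ carry at most half of $\pi(U)$. This proves the bound on $p_n$ with $C_0=32+4C_1$.

*Step 3: the numerator.* Fix $y$ and suppose $\mathcal D(\mu_\theta,\mu^*)>\varepsilon+\mathcal D(\hat\mu_y,\mu^*)+t$. Some $f\in\mathfrak F$ satisfies $(\mu_\theta-\hat\mu_y)f>\varepsilon+t$. Acceptance then forces $(\mu_\theta-\hat\mu_z)f>t$. Hoeffding's inequality gives $p_n(\theta)\le e^{-nt^2/2}$. Integrating and dividing by the bound on $p_n$ proves (4).

If $\nu=\mu^*$, take $y'=y$ and omit Step 1. Only the complexities at $\mu^*$ are then used. ∎

### Proof of Theorem 3.2

Since $\tau_n\to0$, we may decrease $M_n$ so that $M_n\tau_n^2\le1$ for large $n$. Set
$$r=\max(1,nM_n\tau_n^2)^{-1/\alpha}\in[n^{-1/\alpha},1].$$
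By (VI),
$$\mathfrak R_n(r)\le KM_n^{1/2-1/\alpha}\varepsilon_n=o(\varepsilon_n),\qquad \mathcal H(r)\le K(1+nM_n\tau_n^2).$$
Apply Theorem 3.1 with $\nu=\mu_\theta$, $\kappa=0$, $\eta=\varepsilon_n/2$, $\lambda=\log n$, $M=n$ and
$$U=\{\mathrm{TV}(\mu_\theta,\mu^*)\le\min(r^2,\varepsilon_n/4)\}.$$
Condition (3) holds because $\mathcal D\le2\,\mathrm{TV}$. By (V), $\log\{1/\pi(U)\}=O(\log n)$. Also $\mathbb E\mathcal D(\hat\mu_y,\mu^*)\le2Kn^{-1/2}$. With probability tending to one, the radius in (4) is thus at most
$$\varepsilon_n+C(\log n/n)^{1/2}+CM_n^{1/2}\tau_n.$$
Finally, $CM_n^{1/2}\le M_n$ for large $n$. ∎

### Proof of Corollary 3.3

The class $\mathfrak F$ is nonzero, so considering a point mass shows that $\mathfrak R_n\ge cn^{-1/2}$. Decrease $M_n$ if needed so that $\eta=M_n^{1/3}\mathfrak R_n\to0$. Take $r=1$, $U=\{\mathcal D(\mu_\theta,\mu^*)\le\varepsilon^*+\eta\}$ and
$$\nu=(1-s)\mu_\theta+s\nu_\theta,\qquad s=2\eta/\gamma.$$
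For large $n$, convexity gives $\mathcal D(\nu,\mu^*)\le\varepsilon^*-\eta$. Moreover,
$$\mathrm{KL}(\nu\|\mu_\theta)\le\chi^2(\nu\|\mu_\theta)\le s^2B=:\kappa^2.$$
Apply Theorem 3.1 with $\lambda=M_n^{1/3}(n\kappa^2+1)$ and $M=n$. The result follows from $(\lambda/n)^{1/2}\le CM_n^{1/2}\mathfrak R_n$, $\log\{1/\pi(U)\}=O(\log n)$ and $\mathcal D(\hat\mu_y,\mu^*)=O_P(\mathfrak R_n)$. ∎

### Proof of Proposition 3.4

**Case (a).** Fix $\mu$ and $r\in[n^{-1/\alpha},1]$. Let
$$\mathfrak G=\{f-\mu f:f\in\mathfrak F,\ \sigma_\mu(f)\le r\},\qquad T=n^{1/2}r^{1+\alpha/2}\ge r.$$
Under every probability measure, the $L^2$-entropy of $\mathfrak G$ at scale $s\le2$ is at most $Cs^{-\alpha}$. We must bound its Rademacher complexity by $Cr^2/T$. Let $g_T$ denote $g$ clipped to $[-T,T]$.

*The clipped part.* Put $Z=\mathbb E\sup_g|n^{-1}\sum_i\epsilon_ig_T(x_i)|$. Symmetrization and contraction give $\mathbb E\sup_g\hat\mu_xg_T^2\le r^2+8TZ$. Dudley's bound and Jensen's inequality then yield
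$$Z\le Cn^{-1/2}(r^2+8TZ)^{1/2-\alpha/4}.$$
For $\zeta=TZ/r^2$, this implies $\zeta\le C(1+8\zeta)^{1/2}$. Hence $Z\le Cr^2/T$.

*The excess.* We have
$$|g-g_T|\le\sum_t t\,\mathbf 1\{|g|>t\},\tag{7}$$
where $t$ runs over the values $T,2T,4T,\dots$ not exceeding $2$. Fix one such $t$ and a list of $2n$ points. Each $g$ labels a point $1$ if $|g|>t$, labels it $0$ if $|g|\le t/2$, and otherwise leaves it unlabeled. A set of indices is *shattered* if all its complete labelings occur.

Suppose $v$ indices are shattered. The Varshamov–Gilbert bound supplies at least $e^{v/8}$ labelings at pairwise Hamming distance at least $v/4$. The corresponding functions are more than $t/4$ apart in $L^2$ of the uniform law on these points. Therefore $v\le Ct^{-\alpha}$.

We extend the partial labelings to a small family of complete ones, using the halving argument of Alon et al. (2021). For a family $\mathcal A$, let $s(\mathcal A)$ count its shattered sets, including the empty set when $\mathcal A$ is nonempty. The subfamilies with label $0$ and label $1$ at index $i$ satisfy
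$$s(\mathcal A)\ge s(\mathcal A_{i,0})+s(\mathcal A_{i,1}).$$
Indeed, neither shatters a set containing $i$, and a set shattered by both remains shattered by $\mathcal A$ after $i$ is added.

Given $g$, scan the indices and at each one guess the label whose subfamily has larger $s$, breaking ties in favor of $0$. If $g$ has the opposite label, correct the guess, record the index, and pass to the subfamily with that label. The current family always contains $g$, and each correction at least halves $s$. There are thus at most $\log_2\sum_{j\le Ct^{-\alpha}}\binom{2n}{j}$ corrections.

The recorded indices determine a complete labeling that extends that of $g$. Apply the bound $\log\sum_{j\le v}\binom mj\le v\log(e+em/v)$ first to the number of corrections and then to the number of possible records. The number $N_t$ of complete labelings obtained satisfies
$$\log N_t\le Ct^{-\alpha}\log^2(e+nt^\alpha).$$

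Introduce an independent sample $x'\sim\mu^n$. Since $\mu(|g|>t/2)\le4r^2/t^2$,
$$\mathbb E\sup_g\hat\mu_x(|g|>t)\le\frac{8r^2}{t^2}+\mathbb E\sup_g\{\hat\mu_x(|g|>t)-2\hat\mu_{x'}(|g|>t/2)\}.$$
Condition on the $2n$ points, build the complete labelings, and swap each pair $(x_i,x_i')$ independently with probability $1/2$. The last supremum is at most the maximum, over complete labelings, of $n^{-1}\sum_i(l_i-2l_i')$, where $l_i,l_i'$ are the labels of the swapped pair.

Each summand is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, the expected maximum is at most $3\log N_t/n$. By (7),
$$\mathbb E\sup_g\hat\mu_x|g-g_T|\le\frac{16r^2}{T}+\frac Cn\sum_tt^{1-\alpha}\log^2(e+nt^\alpha)\le\frac{16r^2}{T}+Cn^{-1/\alpha}.$$
The last step uses $\alpha>1$ and $T\ge n^{-1/\alpha}$. Since $n^{-1/\alpha}\le r^2/T$, this proves (a).

**Case (b).** We recall the computation of Mendelson (2002). Let $(\phi_j)$ be an orthonormal basis of the Hilbert space that diagonalizes the covariance form under $\mu$, with eigenvalues $\lambda_j$. If $f=\sum a_j\phi_j\in\mathfrak F$ and $\sigma_\mu(f)\le r$, then $\sum a_j^2\max(1,\lambda_j/r^2)\le2$. The centered Rademacher average of $\phi_j$ has second moment $\lambda_j/n$. Cauchy–Schwarz gives
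$$\mathfrak R_{\mu,n}(r)\le\Big\{\frac2n\sum_j\min(r^2,\lambda_j)\Big\}^{1/2}.\tag{8}$$

Order the positive eigenvalues decreasingly. Centering is a contraction of $L^2(\mu)$, and the centered class contains a $j$-dimensional ball of radius $\lambda_j^{1/2}$. Comparing volumes gives $j\log2\le\mathcal H(\lambda_j^{1/2}/2)$. Hence $\lambda_j\le Cj^{-2/\alpha}$, and (8) proves (b).

**Case (c).** By the quantile transform, it suffices to treat the uniform law on $[0,1]$. Let $G$ be the empirical distribution function minus the identity. We approximate it by a path of small energy, as in the taut-string problem (Lifshits and Setterqvist, 2015). For $1/n\le r\le1$, put
$$k=\lceil3\sqrt{nr}\rceil,\qquad u=k/n,\qquad m=n/k^2.$$
Call a dyadic interval $I$ bad if the oscillation of $G$ on it exceeds $u$. We claim
$$\mathbb P(I\text{ is bad})\le C(m|I|)^3.\tag{9}$$

If $|I|\ge1/n$, the oscillation has sixth moment at most $C(|I|/n)^3$. To see this, condition on the number of points in $I$, and use the Dvoretzky–Kiefer–Wolfowitz inequality and binomial moment bounds. Markov's inequality then gives (9). If $|I|<1/n$, a bad interval contains at least $k\ge3$ points. This has probability at most $(n|I|)^k/k!\le C(n|I|)^3/k^6$, which again gives (9).

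Starting from $[0,1]$, bisect bad intervals until none remains. The procedure terminates almost surely. Let $\ell$ interpolate $G$ linearly on the resulting partition. Then $\|G-\ell\|_\infty\le u$, and
$$\mathbb E\|\ell'\|_2^2\le u^2\Big(1+4\,\mathbb E\sum_{I\text{ bad}}|I|^{-1}\Big)\le u^2\Big(1+C\sum_{j\ge0}4^j\min\{1,(m2^{-j})^3\}\Big)\le Cu^2(1+m^2).$$
Since $\int\ell'=0$, every $f\in\mathfrak F$ satisfies $|\int f\,dG|\le u+\sigma_\mu(f)\|\ell'\|_2$. Desymmetrization gives
$$\mathfrak R_n(r)\le2u+Cru(1+m)\le C(r/n)^{1/2}.\qquad∎$$

### Proof of Corollary 4.1

For (a), Proposition 3.4(b) with $\alpha=1$ gives $\mathfrak R_n(r)\le C(r/n)^{1/2}$ for all $r\le1$. Take $r=\varepsilon_n^2$, so that $\mathfrak R_n(r)/\varepsilon_n\to0$. Choose the other quantities in Theorem 3.1 as in the proof of Theorem 3.2.

For (b), the embedding of the Hilbert space into $L^2(\mu^*)$ is Hilbert–Schmidt. Hence $\sum\lambda_j\le1$, and $\mathcal H_{\mu^*}(r)<\infty$ for every $r>0$. Choose $r_n\to0$ with $\mathcal H_{\mu^*}(r_n)\le\log n$. By (8) and dominated convergence, $\mathfrak R_{\mu^*,n}(r_n)=o(a_n)$ for some positive $a_n=o(n^{-1/2})$. Apply Theorem 3.1 with $\nu=\mu^*$, $\eta=\varepsilon_n$, $\kappa^2=1/n$, $U=\{\mathrm{KL}(\mu^*\|\mu_\theta)\le1/n\}$, $\lambda=\log n$ and $M=n$. ∎

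### Proof of Theorem 4.2

*Step 1: the discrepancy.* On $\mathcal Y=[-1,1]^{\mathbb N}$, take
$$k(x,x')=\sum_j\sigma_j^2x_jx_j',\qquad \sigma_j\propto j^{-1/\alpha},\qquad \sum_j\sigma_j^2=1.$$
For any $\mu$, let $s_j$ be the singular values of the embedding into $L^2(\mu)$. Retaining the first $m$ coordinates gives an approximation of rank at most $m$, so $\sum_{j>m}s_j^2\le\sum_{j>m}\sigma_j^2$. Thus $s_j\le Cj^{-1/\alpha}$. An ellipsoid with such semiaxes has entropy $O(r^{-\alpha})$, and Proposition 3.4(b) gives (VI).

Let $\mu^*$ have independent uniform coordinates. Put
$$\rho=n^{1/2}\varepsilon_n\to0,\qquad p=\frac{2\alpha}{2-\alpha},\qquad H=n\tau_n^2=\rho^{-p}\to\infty.$$
Note that $\rho^2=H^{1-2/\alpha}$. For independent $z,y\sim(\mu^*)^n$, let $\xi_j$ and $\zeta_j$ be $n^{1/2}$ times their respective sample means in coordinate $j$. Set
$$S_J=\sum_{j\in J}\sigma_j^2(\xi_j-\zeta_j)^2.$$
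Acceptance means $S_{\mathbb N}\le\rho^2$.

*Step 2: two estimates.* Fix $A>0$. Apply Proposition 2.3 with diameter $A\varepsilon_n$ and $r^{1-\alpha/2}=cA\rho$, where $c$ is small enough that $A_0$ has probability at most $1/20$. Cells of probability below $1/(20N)$ have total probability at most $1/20$. Hence, for large $n$, with probability at least $9/10$,
$$\mathbb P(S_{\mathbb N}\le A^2\rho^2\mid y)\ge\exp(-C_2A^{-p}H),\tag{10}$$
where $C_2$ does not depend on $A$.

Next let $J=(l,2l]$ or $J=(l,\infty)$. The summands of $S_J$ are independent and nonnegative. Their means add to order $l^{1-2/\alpha}$, and their second moments add to $O(l^{1-4/\alpha})$. The inequality $e^{-x}\le1-x+x^2/2$ and Chernoff's method give $\mathbb P(S_J\le0.9\,\mathbb ES_J)\le e^{-2c_1l}$. By Markov's inequality, if $l\to\infty$, then with probability tending to one,
$$\mathbb P(S_J\le0.9\,\mathbb ES_J\mid y)\le e^{-c_1l}.\tag{11}$$

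*Step 3: the gain from removing noise.* Choose $l=\lfloor a_1H\rfloor$, with $a_1>0$ small enough that $0.9\,\mathbb ES_{(l,2l]}\ge\rho^2$. Then choose $m=\lceil a_2H\rceil$, with $a_2$ large enough that
$$m\ge2l,\qquad c_1m\ge C_22^pH,\qquad V:=\mathbb ES_{(m,\infty)}\le\rho^2/2.$$
We also have $V\ge c\rho^2$. Define
$$F(u)=\mathbb P(S_{[1,m]}\le u^2\mid y),\qquad \rho_1^2=\rho^2-0.9V,\qquad \rho_2^2=\rho^2-0.6V.$$
Then $\rho_1\ge\rho/2$ and $\rho_2-\rho_1\ge c\rho$.

By (11), and by (10) with $A=1/2$, the acceptance probability of the truth satisfies
$$p_n(\mu^*)\le F(\rho_1)+e^{-c_1m}\le2F(\rho_1).\tag{12}$$
Estimate (11) also gives $F(\rho_1)\le e^{-c_1l}\le e^{-c_2H}$. Fix $A>1$ with $C_2A^{-p}\le c_2/2$. By (10), $F(A\rho)\ge e^{-c_2H/2}$.

The set $\{(z,u):S_{[1,m]}^{1/2}\le u\}$ is convex, and the relevant coordinates of $z$ are uniform on a cube. Marginals of log-concave functions are log-concave by Prékopa's theorem, so $\log F$ is concave. Therefore
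$$\log\frac{F(\rho_2)}{F(\rho_1)}\ge\frac{\rho_2-\rho_1}{A\rho-\rho_1}\log\frac{F(A\rho)}{F(\rho_1)}\ge c_3H.\tag{13}$$

*Step 4: the competing parameter.* For $0<t\le1$, let $\mu_{m,t}$ have independent coordinates. The first has density proportional to $e^{tx}$ on $[-1,1]$, coordinates $2,\dots,m$ are uniform, and all later coordinates are zero. Then
$$\mathcal D(\mu_{m,t},\mu^*)=\sigma_1(\coth t-1/t)\ge\sigma_1t/4.$$

The variable $\sum_{j>m}\sigma_j^2\zeta_j^2$ has mean $V/2$ and variance $O(V^2/m)$. It is thus at most $0.6V$ with probability tending to one. Also $|\zeta_1|\le2$ with probability at least $11/12$.

On these events, a sample from $\mu_{m,t}$ is accepted whenever $S_{[1,m]}\le\rho_2^2$. For large $n$, that condition forces $|\xi_1|\le3$. The likelihood ratio of the first $m$ coordinates with respect to their uniform law is then at least $\exp(-3t\sqrt n-nt^2/2)$. Combining this with (12) and (13),
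$$\frac{p_n(\mu_{m,t})}{p_n(\mu^*)}\ge\frac12\exp(c_3H-3t\sqrt n-nt^2/2).$$

Take $t=c_4\min(\tau_n,1)$ with $c_4>0$ small. Since $nt^2\le c_4^2H$, the ratio is at least $e^{c_3H/2}$ for large $n$. The events used hold together with probability at least $1-2/10-1/12-o(1)>2/3$. The uniform prior on $\{\mu^*,\mu_{m,t}\}$ proves the first assertion.

If $n\varepsilon_n^\alpha$ is bounded, then $\tau_n$ is bounded away from zero, so one fixed $t>0$ works for all large $n$. Give prior mass $1/2$ to $\mu^*$ and mass $1/\{2j(j+1)\}$ to $\mu_{j,t}$ for each $j\ge1$. On the same events, the posterior mass of $\mu^*$ is at most $m(m+1)e^{-c_3H/2}\to0$. Every other member of this model is at distance at least $\sigma_1t/4$ from $\mu^*$. ∎

## References

Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *Proc. FOCS*.

Artstein, S., Milman, V. and Szarek, S. J. (2004). Duality of metric entropy. *Ann. of Math.* 159, 1313–1328.

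Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33, 1497–1537.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B* 81, 235–269.

Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Frazier, D. T. (2020). Robust and efficient approximate Bayesian computation: A minimum distance approach. arXiv:2006.14126.

Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* 105, 593–607.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116.

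Kühn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27.

Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.* 53. arXiv:2206.06991.

Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* 105, 285–299.

Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* 125.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13.

Mendelson, S. (2002). Geometric parameters of kernel machines. *Proc. COLT*.

Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

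Nguyen, H. D., Arbel, J., Lü, H. and Forbes, F. (2020). Approximate Bayesian computation via the energy statistic. *IEEE Access* 8, 131683–131698.

Park, M., Jitkrittum, W. and Sejdinovic, D. (2016). K2-ABC: Approximate Bayesian computation with kernel embeddings. *Proc. AISTATS*, 398–407.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
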